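# LadderFL: Near-Optimal Federated Learning on Every Bandwidth Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) often runs over uplinks whose bandwidth differs between workers and changes over time. Adaptive methods such as WingsFL react by tuning the number of local steps $\tau$ and the compression ratio $\delta$ to the currently slowest worker. We ask what a fluctuating network allows in the first place: given the bandwidth traces of $n$ workers, how much training can any method do by time $T$? For smooth non-convex objectives with exact local gradients, the answer is one number $H(T)$, the length of a shortest path through the traces. In high dimension, every method has worst-case squared gradient norm $\Omega(L\Delta/H(T))$, even with arbitrary encoders, exponentially many local steps and a perfect bandwidth forecast. We propose LadderFL, which matches this bound on every trace up to a factor $O(\log^{5/2}n)$, without a forecast. Neither the minimum nor the mean bandwidth determines $H$. When congestion moves between workers, the effective bandwidth can follow a square-root law.

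## 1 Introduction

FL trains a shared model on data that stay with the workers, and uploading updates is often its bottleneck. Two standard remedies are to communicate once every $\tau$ local steps (McMahan et al., 2017) and to send only a fraction $\delta$ of each update (Stich et al., 2018). WingsFL (Anonymous, n.d.) chooses them together for workers with different delays and fluctuating bandwidths. It fixes a term of its convergence bound and repeatedly minimizes the time per local step of the slowest worker.

It is difficult to judge such a rule without a benchmark. A link that is slow now may be fast a moment later, and one slow worker holds only a small part of the objective. Existing time complexity results allow computation speeds to fluctuate (Tyurin, 2024) or links to differ (Tyurin et al., 2024), but do not treat fluctuating bandwidth. This leaves two questions: 1) Which property of the bandwidth traces limits the speed of training? 2) Can this limit be reached without knowing the future bandwidth?

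For the first question, we assign a cost to each time window, based on how little some set of workers can upload in it. The *network clock* $H(T)$ is the least total cost of windows that partition the first $T$ time slots. We prove that, in the worst case, no method achieves more than $O(H(T))$ steps of gradient descent would.

For the second question, we observe that $H$ can be computed from past traffic. LadderFL takes a step whenever this clock has advanced enough. Each worker communicates at $O(\log n)$ frequencies simultaneously, and its link determines the compression ratio at each frequency.

We make three contributions:

- We prove a lower bound for every individual trace. It covers all randomized protocols with subexponentially many local queries, with no restriction on the compressor or the iterates.
- We propose LadderFL, an online method that matches the bound up to $O(\log^{5/2}n)$. This factor does not depend on the trace, dimension or accuracy.
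- We evaluate the clock on static and alternating networks. Waiting for the slowest worker can lose a factor $n$, up to logarithms. Shifting the traces relative to each other can change the optimal speed by an unbounded factor.

## 2 Preliminaries

### 2.1 Federated Learning

There are $n\ge2$ workers, and the objective is

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d.$$

Training starts at $x_0=0$. We measure an output by $\mathbb E\|\nabla f(x_{\rm out})\|^2$. The local objectives may be arbitrarily different.

### 2.2 Heterogeneous Devices and Fluctuating Networks

Time consists of slots $t=0,\dots,T-1$, where $T\ge1$. A *trace* specifies two things.

- *Delays:* a packet sent by worker $i$ in slot $t$ arrives in slot $t+\ell_i$, for an integer $\ell_i\ge1$. Computation time and latency are both charged through this delay.
- *Bandwidths:* that packet has $b_t^i$ bits. The nonnegative integers $b_t^i$ are arbitrary and fixed before the run.

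As in the time model of WingsFL, the downlink has no bandwidth limit.

### 2.3 Communication Protocols

In each slot, the server receives the arriving packets and broadcasts any message. Each worker then evaluates $f_i$ and $\nabla f_i$ at adaptively chosen points and sends its packet. After the last slot, the server returns $x_{\rm out}$. All parties share randomness.

A *$q$-query protocol*, for $q\ge1$, is any such procedure in which each worker makes at most $q$ evaluations in total. This includes FedAVG with any finite-bit compressor, with or without error feedback, under any adaptive choice of $(\tau,\delta)$.

## 3 Theoretical Analysis of Training on a Trace

Proofs are in Appendix B.

### 3.1 Regular Assumptions

**Assumption 1** ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Initialization). We have $f(x_0)-\inf f\le\Delta$, and the server is given $\nabla f(x_0)$.

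The initial gradient corresponds to one uncompressed round before the clock starts, as in MARINA (Gorbunov et al., 2021). Both bounds below use this convention.

### 3.2 The Network Clock

For a window of slots $I=[s,t)$ and a set $A\subseteq[n]$, define

$$B_i(I)=\frac1d\sum_{u=s}^{t-1-\ell_i}b_u^i,\qquad B_A(I)=\sum_{i\in A}B_i(I).$$

Thus $B_A(I)$ counts the bits per coordinate that $A$ both sends and delivers within $I$. The cost of the window is

$$c(I)=\min_{\emptyset\ne A\subseteq[n]}\frac n{|A|}\max\left\{1,\ \sqrt{B_A(I)},\ \frac{B_A(I)}{\sqrt{|A|}}\right\}.\tag{1}$$

The first term dominates when $A$ delivers at most $d$ bits in total. The third dominates when its members deliver at least $d$ bits each on average. The second covers the range between them.

The network clock is

$$H(0)=0,\qquad H(t)=\min_{0\le s<t}\{H(s)+c([s,t))\}.\tag{2}$$

Equivalently, $H(t)$ is the least total cost of a partition of $[0,t)$ into windows. Sorting the $B_i(I)$ evaluates Eq. 1, and $H(t)$ depends only on packets received before slot $t$.

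### 3.3 Optimal Convergence Rate

**Theorem 1** (Lower bound on every trace). *There is an absolute constant $C_0$ with the following property. Fix a trace, a horizon $T$, and $L,\Delta>0$. Suppose that*

$$d\ge C_0H(T)\big(\sqrt n+\log(qH(T))\big).\tag{3}$$

*For every $q$-query protocol, even one that knows the entire trace, there are objectives satisfying Assumptions 1 and 2 for which*

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge\frac{L\Delta}{C_0H(T)}.$$

**Theorem 2** (Convergence rate of LadderFL). *Let $d\ge n$ and let Assumptions 1 and 2 hold. On every trace and for every $T$, LadderFL satisfies*

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le O(\log^{5/2}n)\,\frac{L\Delta}{H(T)}.$$

*It uses no future bandwidths, and each worker evaluates at most $H(T)+1$ gradients.*

### 3.4 Analysis of the Convergence Rate

**Remark 1** (The clock determines the training time). In the dimensions covered by both theorems, accuracy $\epsilon$ requires $H(T)=\Omega(L\Delta/\epsilon)$. A clock value larger by $O(\log^{5/2}n)$ suffices. For fixed $n$, the two error bounds match up to a constant.

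**Remark 2** (Forecasts and local steps). Eq. 3 allows $q$ to be exponential in $d/H(T)$. Hence forecasting, local training and compressor design can together improve the worst-case guarantee of LadderFL by at most $O(\log^{5/2}n)$.

**Remark 3** (Scope). Theorem 2 uses exact local gradients, so it does not account for the cost of sampling noise. The hard objective in Theorem 1 depends on the trace. Better rates may be possible for similar local objectives, or when a random trace is drawn after the objective is fixed.

## 4 LadderFL: Communicating at All Frequencies

Set

$$J=\lceil\log_2n\rceil,\qquad P=2J+1,\qquad \Lambda=100JP\sqrt{1+\ln n}.$$

The server broadcasts its $k$-th iterate in slot

$$t_k=\min\{t:H(t)\ge(\Lambda+1)k\}.$$

For $k\ge1$ and $0\le h\le J$, define the anchors $a_h(k)=2^h(\lfloor k/2^h\rfloor-1)_+$. Since $a_0(k)=k-1$,

$$\nabla f(x_{k-1})=\nabla f(x_{a_J(k)})+\sum_{h<J}\big[\nabla f(x_{a_h(k)})-\nabla f(x_{a_{h+1}(k)})\big].\tag{4}$$

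The term at level $h$ changes once every $2^h$ steps. Higher levels carry larger differences and have more time to deliver them.

Each worker assigns its outgoing bits to $P$ channels in round-robin order: two for each level $h<J$ and one for level $J$. To *stream* a vector with radius $\rho$ is to send the code of Lemma 8 on a channel, with fresh randomness, replacing the previous stream there. Every nonempty prefix of this code gives an unbiased estimate. Its first $5dr$ bits also give a deterministic approximation with error at most $2^{-r}\rho$.

**Algorithm 1: LadderFL**

Initialize $Y_0^i=0$ and $\rho_0=0$.

*Worker side.* On receiving $x_a$ with $a\ge1$:

1. For each $h<J$ with $a=p2^h$ for an integer $p$, let $a^-=a_{h+1}(a+2^h)$. Stream $\nabla f_i(x_a)-\nabla f_i(x_{a^-})$ with radius $L\|x_a-x_{a^-}\|$ on channel $(h,p\bmod2)$.
2. If $a=p2^J$ for an integer $p$, stream $\nabla f_i(x_a)-\nabla f_i(x_0)-Y_{p-1}^i$ on the last channel, with radius
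$$\rho_p=L\|x_a-x_{a-2^J}\|+2^{-J-2}\rho_{p-1}.$$
Obtain $Y_p^i$ by adding to $Y_{p-1}^i$ the deterministic approximation with $r=J+2$.

*Server side.* In slot $t_k$ with $k\ge1$:

3. For each $h<J$ with $a_h(k)>0$, let $I=[t_{a_h(k)},t_k)$. Discard the $\lfloor n/c(I)\rfloor$ workers with the smallest $B_i(I)$. For each other worker, decode the level-$h$ stream begun at $t_{a_h(k)}$ from the bits delivered within $I$. Let $\hat D_h$ be the sum of these estimates divided by $n$. If $a_h(k)=0$, set $\hat D_h=0$.
4. Broadcast $x_k=x_{k-1}-g_k/(2L)$, where
$$g_k=\nabla f(x_0)+\frac1n\sum_iY^i_{a_J(k)/2^J}+\sum_{h<J}\hat D_h.$$

*Output.* With $K=\lfloor H(T)/(\Lambda+1)\rfloor$, return a uniformly random one of $x_0,\dots,x_{K-1}$. Return $x_0$ if $K=0$.

## 5 Evaluation on Network Families

We evaluate the clock analytically on two families of traces.

### 5.1 Device Heterogeneity

**Corollary 1** (Static networks). *Suppose $b_t^i=b_i\ge1$. Let $b_{(a)}$ be the $a$-th smallest bandwidth and $\ell_{(a)}$ the $a$-th largest delay. Then*

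$$\frac T{16t_*}\le H(T)\le\frac T{t_*}+n,\qquad t_*=\max_{a\in[n]}\max\left\{\frac an\ell_{(a)},\ \frac{\sqrt a}n\frac d{b_{(a)}}\right\}.$$

A single straggler is therefore discounted by a factor $n$.

Compare this with a method whose rounds wait for an equally long message from every worker, as those of WingsFL do. If one link is worst in both delay and bandwidth, the method runs equally well when all links are replaced by that one. Theorem 1 then applies to the slower network.

For example, let bandwidth be ample, with one delay equal to $n$ and all others equal to $1$. The replacement raises $t_*$ from $1$ to $n$. No choice of $(\tau,\delta)$ within the query budget recovers this loss.

### 5.2 Network Fluctuations

**Corollary 2** (Alternating congestion). *Let $n$ be even and all delays be $1$. Each link alternates between $w$ slots of bandwidth $b_-$ and $w$ slots of bandwidth $b_+$, where $0\le b_-\le b_+$ and $1\le b_+\le d/\sqrt n$. For all sufficiently large $T$,*

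$$H(T)=\Theta(\sqrt n\,b_{\rm eff}T/d),$$

*with absolute constants. If all links are in phase, then $b_{\rm eff}=b_+$. If two halves of the workers are in opposite phase, then*

$$b_{\rm eff}=\min\left\{b_+,\ \max\left\{\frac d{w\sqrt n},\ \sqrt{\frac{b_-d}w},\ b_-\right\}\right\}.$$

The two networks give every worker the same trace up to a time shift. Simultaneous congestion costs only a constant factor. Moving congestion has three regimes, each capped at $b_+$:

| Bits per congested phase | Effective bandwidth | Interpretation |
|---|---|---|
| $b_-w\le d/n$ | $d/(w\sqrt n)$ | Congestion acts as an outage. |
| $d/n\le b_-w\le d$ | $\sqrt{b_-d/w}$ | Partial uploads give a square-root gain. |
| $b_-w\ge d$ | $b_-$ | The slowest link sets the speed. |

## 6 Related Work

**Adaptive Communication.** Qsparse-local-SGD (Basu et al., 2019) combines local steps with compression. DC2 (Abdelmoniem & Canini, 2021) adapts compression to network conditions, and WingsFL adapts both $\tau$ and $\delta$. Gu et al. (2021) use stored gradients to handle arbitrary device unavailability. Our model of delays and varying bandwidths follows WingsFL, but we optimize over all protocols.

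**Time Complexity and Lower Bounds.** The closest work is Tyurin (2024), which gives optimal times for arbitrary traces of computation speed. It assumes free communication and zero-respecting methods. It also assumes only that the average objective is smooth, so its stragglers are not discounted. Tyurin et al. (2024), Begunov & Tyurin (2026) and Tyurin (2026) treat fixed communication speeds. These works include stochastic gradients, which our upper bound does not.

The compression lower bounds of He et al. (2023) and Tyurin (2025) use prescribed compressor classes. Alistarh & Korhonen (2020) bound total bits for general protocols. To our knowledge, no earlier work gives matching bounds for each bandwidth trace.

**Proof Techniques.** Our hard function adapts the hidden chain of Carmon et al. (2020). Splitting a chain between workers goes back to Arjevani & Shamir (2015). Lemma 4 uses the rectangle property of protocols (Kushilevitz & Nisan, 1997) and standard decoupling (Vershynin, 2018).

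LadderFL takes compressed gradient differences, and their $\sqrt n$ gain, from MARINA. It takes nested reference points from Zhou et al. (2018), and its top level tracks gradients as EF21 does (Richtárik et al., 2021). Turning a cheapest cover into a step schedule is the idea of Frostman's lemma on the line.

## 7 Conclusion

Up to a polylogarithmic factor in $n$, one shortest-path quantity determines the worst-case progress of high-dimensional smooth non-convex FL on any bandwidth trace. LadderFL attains it online. Closing the logarithmic gap and including gradient noise remain open.

## A Notation List

| Notation | Description |
|---|---|
| $b_t^i,\ \ell_i$ | bandwidth and delay of worker $i$ |
| $B_A(I)$ | bits per coordinate sent and delivered by $A$ within $I$ |
| $c(I)$ | cost of window $I$ |
| $H$ | the clock value $H(T)$ |
| $q$ | maximum number of queries per worker |
| $t_k,\ a_h(k)$ | broadcast slot and level-$h$ anchor of step $k$ |

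## B Detailed Proof

### B.1 Technical Results

**Lemma 1** (Li et al., 2021). *If $f$ is $L$-smooth and $x^+=x-g/(2L)$, then*

$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{4L}-\frac L2\|x^+-x\|^2+\frac{\|g-\nabla f(x)\|^2}{4L}.$$

**Lemma 2** (Davidson & Szarek, 2001; Ball, 1997).

*(a) A $D\times p$ matrix with independent $\mathcal N(0,1/D)$ entries and $p\le D/16$ has all singular values in $[1/2,3/2]$ with probability at least $1-2e^{-D/32}$.*

*(b) If $v$ is uniform on the unit sphere of $\mathbb R^p$ and $z$ is fixed, then $\Pr(\langle v,z\rangle>\|z\|/2)\le e^{-p/8}$.*

### B.2 Key Lemmas to Prove Theorem 1

The hard objective has one stage per time window. In each stage, a poorly connected set of workers learns shares of a random key. Only workers outside this set can open the next stage, and they need the key to do so.

**Lemma 3** (Choice of windows). *There are consecutive windows $I_1,\dots,I_M$ partitioning $[0,T)$, nonempty sets $A_j$ with $|A_j|\le2n/3$, and positive integers $m_j$ dividing $|A_j|$, such that*

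$$B_{A_j}(I_j)\le\frac{m_j}8,\qquad \sum_jc_j\le144H,\quad\text{where }c_j=\frac{n\sqrt{m_j}}{|A_j|}.$$

*In particular, $M\le144H$ and $\sum_jm_j\le144\sqrt nH$.*

*Proof.* Take a window $I$ of an optimal partition and a minimizer $A'$ in Eq. 1. Let $a$ be the largest power of two not exceeding $\lceil|A'|/2\rceil$. Then $|A'|/4\le a\le2n/3$. Choose $A\subseteq A'$ of size $a$ and write $B=B_A(I)$. We have

$$\frac na\max\{1,\sqrt B,B/\sqrt a\}\le8c(I).$$

Let $m$ be the smallest power of two that is at least $\min\{a,\max\{1,B\}\}$. It divides $a$. Cut $I$ from left to right into maximal windows with $B_A\le m/8$. This is possible because a single slot has $B_A=0$.

The union of two consecutive pieces has $B_A>m/8$. The values of $B_A$ on disjoint subwindows sum to at most $B$, so there are at most $1+16B/m$ pieces. Assign $A$ and $m$ to each. Their total contribution is at most

$$\frac na\left(\sqrt m+\frac{16B}{\sqrt m}\right)\le18\frac na\max\{1,\sqrt B,B/\sqrt a\}\le144c(I).$$

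Sum over $I$. The last two claims follow from $c_j\ge1$ and $m_j\le\sqrt n\,c_j$. $\square$

**Lemma 4** (Short transcripts hide the key). *Let $u_1,\dots,u_m$ be independent $\mathcal N(0,I_D/D)$ vectors, and let $\bar u=m^{-1/2}\sum_lu_l$. Suppose $\Pi$ is a function of $u=(u_1,\dots,u_m)$ with at most $2^{mD/4}$ values, whose level sets are products over $l$. Then every function $Y$ satisfies*

$$\Pr(\|Y(\Pi)-\bar u\|\le1/10)\le3e^{-D/12800}.$$

*Proof.* Draw $u'$ as an independent copy of $u$ conditional on $\Pi$. By Jensen's inequality and the triangle inequality, the square of the probability in question is at most $\Pr(\|\bar u-\bar u'\|\le1/5)$.

Write $X(u,u')=\frac1m\sum_{l\ne k}\langle u_l,u_k'\rangle$. Then

$$\|\bar u-\bar u'\|^2=\frac{\|u-u'\|^2}m+X(u,u)+X(u',u')-2X(u,u').\tag{5}$$

For fixed $x$, Gaussian integration gives $\mathbb Ee^{-(3D/2)\|u-x\|^2}\le2^{-mD}$. Summing over the values of $\Pi$ and applying Markov's inequality,

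$$\Pr(\|u-u'\|^2\le m/4)\le2^{mD/4}\sup_x\Pr(\|u-x\|^2\le m/4)\le2^{-3mD/4}e^{3mD/8}\le e^{-D/8}.$$

For the cross terms, let $Q$ be a uniformly random subset of $[m]$. Then

$$X(u,u')=4\,\mathbb E_Q\,\frac1m\Big\langle\sum_{l\in Q}u_l,\sum_{k\notin Q}u_k'\Big\rangle.$$

The components of $u$ are independent given $\Pi$, because its level sets are products. Thus, for fixed $Q$, the family $((u_l)_{l\in Q},(u_k')_{k\notin Q})$ has the same unconditional law as $u$.

The quantity inside $\mathbb E_Q$ is therefore distributed as $\sqrt{p(1-p)}\langle G,G'\rangle/D$, where $p=|Q|/m$ and $G,G'$ are independent standard Gaussians. Since $\mathbb Ee^{s\langle G,G'\rangle}=(1-s^2)^{-D/2}$ for $|s|<1$, Jensen's inequality with $\lambda=1/160$ gives

$$\mathbb Ee^{\pm\lambda DX(u,u')}\le(1-4\lambda^2)^{-D/2}\le e^{4\lambda^2D}.$$

Hence $\Pr(|X(u,u')|>1/20)\le2e^{-D/6400}$. The same argument applies to $X(u,u)$ and $X(u',u')$.

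Outside an event of probability at most $7e^{-D/6400}$, Eq. 5 exceeds $1/4-4/20>1/25$. Taking a square root of this probability proves the lemma. $\square$

**Construction.** Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define the absolute constants

$$\kappa=\|\theta'\|_\infty\ge2,\qquad R=90\kappa,\qquad \eta=\frac3{5R^2}.$$

Write $x=(y,z_1,\dots,z_M)$, where $y$ has dimension $D=\lceil d/2\rceil$ and each block $z_j$ has dimension at least $d/(6M)$. Eq. 3 permits this for large $C_0$.

Independently draw a uniform unit vector $v_j$ for each block, and vectors $u_{j,l}\sim\mathcal N(0,I_D/D)$ for $l\le m_j$. Divide $A_j$ into $m_j$ equal groups. The *share* of worker $i$ is $s_j^i=Rc_ju_{j,l}$ if it belongs to group $l$, and $s_j^i=0$ if $i\notin A_j$. The *key* is

$$s_j=\frac1n\sum_is_j^i=\frac R{\sqrt{m_j}}\sum_lu_{j,l}.$$

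Put $A_0=\emptyset$, $c_0=0$ and $s_0^i=s_0=0$, and define

$$r_j=5R^3(c_{j-1}+c_j),\qquad e_j^i=\frac{s_j^i-s_{j-1}^i}{r_j},\qquad \pi_j^i=\frac{n\,\mathbf 1[i\notin A_j]}{n-|A_j|}.$$

The weights $\pi_j^i$ are at most $3$ and have mean $1$ over $i$. Next, let

$$N_j=\sqrt{1+\|z_j\|^2},\qquad \alpha_j=2\langle v_j,z_j\rangle-N_j,\qquad \psi(y)=1-\theta(10\|y\|/R),$$

$$h_j(\alpha)=\int_{-\infty}^{\alpha}\theta(s)(1-\theta(s-r_j))\,ds,\qquad \varphi(\alpha)=\int_{-\infty}^{\alpha}\theta(s+7)(1-\theta(s-1))\,ds.$$

Both $h_j$ and $\varphi$ are nondecreasing. We have $0\le h_j\le r_j+1$ and $0\le\varphi\le9$. Also $h_j'=1$ on $[1,r_j]$ and $\varphi'=1$ on $[-6,1]$.

With $\alpha_{M+1}=0$, the local objectives are

$$F_i=\frac{\|y\|^2}2+\sum_{j=1}^M\left[\frac{N_j}2-h_j(\alpha_j)-\big(\pi_{j-1}^i\psi(y-s_{j-1})+\theta(\alpha_{j+1})\big)\varphi(\alpha_j)\right]-W_i,\tag{6}$$

$$W_i=\sum_{j=1}^Mr_j^2\,\theta(\alpha_j/r_j)\sin\big(\langle e_j^i,y\rangle/r_j\big).$$

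Let $F$ and $W$ denote their averages over $i$.

Let $U$ be the matrix with columns $u_{j,l}$, and let $\mathcal G$ be the event that its singular values lie in $[1/2,3/2]$. Lemmas 2 and 3 give $\Pr(\mathcal G)\ge3/4$ for large $C_0$. Write $E_i=[e_1^i,\dots,e_M^i]$. On $\mathcal G$, with operator norms for matrices,

$$\|[s_1,\dots,s_M]\|\le\frac{3R}2,\qquad \|s_j-s_k\|\ge\frac R2\quad(0\le j<k\le M),\qquad \|E_i\|\le\eta.\tag{7}$$

The first two bounds hold because $[s_1,\dots,s_M]$ is $RU$ times a matrix with orthonormal columns. For the third, $E_i$ is a difference of two matrices. The nonzero columns of each are distinct columns of $U$, multiplied by factors at most $1/(5R^2)$.

**Lemma 5** (Regularity). *On $\mathcal G$, each $F_i$ is $C_1$-smooth and $F(0)-\inf F\le C_2H$, for absolute constants $C_1,C_2$.*

*Proof.* We have $\|\nabla\alpha_j\|\le3$, $\|\nabla^2\alpha_j\|\le1/N_j$ and $-3N_j\le\alpha_j\le N_j$.

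In the bracket of Eq. 6, the terms without $\psi$ have a block tridiagonal Hessian with bounded blocks. The terms with $\psi$ have bounded Hessians and, by Eq. 7, disjoint supports.

The $yy$ and $yz$ parts of $\nabla^2W_i$ have norms at most $\eta^2$ and $3\kappa\eta$. Its $zz$ part is block diagonal. Block $j$ has norm at most $9\|\theta''\|_\infty+r_j\theta'(\alpha_j/r_j)/N_j$. This is bounded, because $\theta'(\alpha_j/r_j)\ne0$ forces $N_j\ge r_j/2$. Smoothness follows.

For the gap, $|\sin s|\le|s|$ and Cauchy–Schwarz give

$$|W|\le2R\sum_{j,l}\frac{|\langle u_{j,l},y\rangle|}{\sqrt{m_j}}\le2R\sqrt M\|U^\top y\|\le3R\sqrt M\|y\|.$$

Thus $F\ge-\frac92R^2M-\sum_j(r_j+19)$, while $F(0)\le M/2$. Apply Lemma 3. $\square$

**Lemma 6** (Stationarity requires the last key). *On $\mathcal G$, if $\|\nabla F(x)\|<1/4$, then $\|y-s_M\|\le R/20$.*

*Proof.* The gradient of $F+W$ in block $j$ is

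$$G_j=(\lambda_j+\tfrac12)\frac{z_j}{N_j}-2\lambda_jv_j,$$

where

$$\lambda_j=h_j'(\alpha_j)+\big(\psi(y-s_{j-1})+\theta(\alpha_{j+1})\big)\varphi'(\alpha_j)+\theta'(\alpha_j)\varphi(\alpha_{j-1})\ge0.$$

The last summand is absent for $j=1$.

Call block $j$ *active* if $\lambda_j\ge1$ or $\alpha_j<-6$. In the first case, $\|G_j\|\ge\lambda_j-1/2\ge1/2$. In the second case, $N_j>2$ and

$$\langle G_j,z_j\rangle=\frac{\|z_j\|^2}{2N_j}+\lambda_j\left(-\alpha_j-\frac1{N_j}\right)\ge\frac{\|z_j\|^2}{2N_j},$$

so $\|G_j\|\ge\sqrt3/4$. Every active block therefore has $\|G_j\|\ge2/5$. Let $\nu$ be the number of active blocks.

An inactive block is either *empty* ($-6\le\alpha_j<1$) or *full* ($\alpha_j>r_j$). If $j$ is inactive and empty, then $\varphi'(\alpha_j)=1$. Consequently $\psi(y-s_{j-1})<1$, and block $j+1$ cannot be full.

Put $\chi_j=\theta(\alpha_j/r_j)$ and $\chi_{M+1}=0$. Then $\chi_j=0$ on empty blocks and $\chi_j=1$ on full blocks. An increase from $\chi_j$ to $\chi_{j+1}$ requires one of these two blocks to be active. Hence

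$$\sum_j(\chi_j-\chi_{j+1})^2\le\sum_j|\chi_j-\chi_{j+1}|=\chi_1+2\sum_j(\chi_{j+1}-\chi_j)_+\le1+4\nu.$$

By Eq. 7, the vector

$$\bar y=\nabla_yW(0,z)=\sum_j(\chi_j-\chi_{j+1})s_j$$

has norm at most $3R\sqrt{1+\nu}$.

The map $\nabla_yW$ is $\eta^2$-Lipschitz in $y$. The terms containing $\psi$ contribute at most $90\kappa/R=1$ to the norm of $\nabla_yF$. Therefore $\|\nabla_yF\|<1/4$ implies

$$\|y-\bar y\|\le\eta^2\|y\|+5/4,\qquad \|y\|\le5R\sqrt{1+\nu}.\tag{8}$$

Also $\|\nabla_{z_j}W_i\|\le3\kappa|\langle e_j^i,y\rangle|$, so $\|\nabla_zW\|\le3\kappa\eta\|y\|\le\sqrt{1+\nu}/10$. It follows that

$$\frac14>\|\nabla_zF\|\ge\frac25\sqrt\nu-\frac1{10}\sqrt{1+\nu}.$$

This forces $\nu=0$. For some $k\ge0$, the first $k$ blocks are thus full and the rest are empty, so $\bar y=s_k$. Eq. 8 gives $\|y-s_k\|\le2\le R/20$, and hence $\psi(y-s_k)=1$. If $k<M$, block $k+1$ would be active. Thus $k=M$. $\square$

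**Proof of Theorem 1.** We first run the protocol on the random objectives $F_i$, and rescale at the end.

*An ideal run.* Obtain $F_i^{(j)}$ from $F_i$ by deleting $\theta(\alpha_{j+1})\varphi(\alpha_j)$ and all summands of index $k>j$, including those in $W_i$, except $N_k/2$. This function depends only on $v_1,\dots,v_j$, the vectors $u_{k,l}$ with $k<j$, and the worker's own share $s_j^i$.

In the *ideal run*, queries during $I_j$ are answered using $F_i^{(j)}$. The initial gradient is $\frac1n\sum_i\nabla F_i^{(1)}(0)$. Since $\alpha_k=-1$ at the origin for all $k\le M$, this vector depends only on $v_1$. It equals $\nabla F(0)$ on $\mathcal G$.

Call a query by worker $i$ during $I_j$ *premature* if

1. $\alpha_k>0$ or $\|y-s_k\|\le R/10$ for some $k>j$; or
2. $i\notin A_j$ and $\|y-s_j\|\le R/10$.

Treat the output as a query during $I_M$ by a worker outside $A_M$.

Near any query that is not premature, all deleted terms vanish. On $\mathcal G$, an ideal run without premature queries therefore coincides with the real run. By Lemma 6, its output satisfies $\|\nabla F(x_{\rm out})\|\ge1/4$.

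*Condition 1.* The ideal run through $I_j$ is independent of $v_k$ and $s_k$ for $k>j$. For each query and each such $k$, Lemma 2(b) bounds the probability of $\alpha_k>0$ by $e^{-d/(48M)}$. Lemma 4 with constant $\Pi$ bounds the other event by $3e^{-D/12800}$.

*Condition 2.* Fix the protocol's randomness and all random vectors except $u_{j,1},\dots,u_{j,m_j}$. This fixes everything before $I_j$, including packets in transit. Let $\Pi$ consist of the packets of $A_j$ that are both sent and delivered within $I_j$. Its length is

$$dB_{A_j}(I_j)\le dm_j/8\le m_jD/4.$$

By induction over slots, $\Pi$ determines all broadcasts during $I_j$ and all actions of workers outside $A_j$ during $I_j$. For $j=M$, it also determines the output.

A given value of $\Pi$ occurs exactly when every worker in $A_j$ sends its prescribed packets in response to the corresponding broadcasts. Each such condition involves only that worker's share. The level sets of $\Pi$ are therefore products over the groups. Lemma 4 bounds the probability of condition 2 by $3e^{-D/12800}$ per query.

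*Conclusion.* The probability of any premature query is at most

$$(nq+1)M^2\big(e^{-d/(48M)}+3e^{-D/12800}\big).$$

By Eq. 3 and $M\le144H$, this is at most $1/4$ for large $C_0$. With probability at least $1/2$, both $\mathcal G$ and $\|\nabla F(x_{\rm out})\|\ge1/4$ hold. Some fixed realization in $\mathcal G$ thus has $\mathbb E\|\nabla F(x_{\rm out})\|^2\ge1/32$.

Finally, set

$$f_i(x)=\frac{L\omega^2}{C_1}F_i(x/\omega),\qquad \omega^2=\frac{C_1\Delta}{C_2LH}.$$

This scaling is deterministic, so a protocol for the $f_i$ defines one for the $F_i$. Lemma 5 gives Assumptions 1 and 2, and the error is at least $L\Delta/(32C_1C_2H)$. $\square$

### B.3 Key Lemmas to Prove Theorem 2

**Lemma 7** (The clock protects every window). *For $k<k'$ with $t_{k'}\le T$, we have $c([t_k,t_{k'}))\ge\Lambda(k'-k)$.*

*Proof.* A single slot has cost $1$, so $H(t+1)\le H(t)+1$. Hence

$$(\Lambda+1)k\le H(t_k)<(\Lambda+1)k+1.$$

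In particular, the $t_k$ are strictly increasing. Eq. 2 now gives

$$c([t_k,t_{k'}))\ge H(t_{k'})-H(t_k)\ge(\Lambda+1)(k'-k)-1\ge\Lambda(k'-k).\qquad\square$$

**Lemma 8** (An interruptible code). *Let $\|v\|\le\rho$, with $\rho$ known to the receiver. There is a randomized infinite bit stream such that:*

*(a) its first $m\ge1$ bits give an unbiased estimate of $v$ with variance at most $72\rho^2/\max\{m/d,(m/d)^2\}$;*

*(b) its first $5dr$ bits give a deterministic vector $v^{(r)}$ with $\|v-v^{(r)}\|\le2^{-r}\rho$.*

*Proof.* Assume $\rho>0$ and put $v^{(0)}=0$. Stage $r\ge0$ uses $5d$ bits to describe the residual $e=v-v^{(r)}$, whose norm is at most $\rho'=2^{-r}\rho$.

For each of its first $d$ bits, take a fresh shared standard Gaussian vector $\xi$. Send a random sign $s$ with

$$\mathbb E[s\mid\xi]=(\|e\|/\rho')\operatorname{sign}\langle e,\xi\rangle.$$

The vector $\sqrt{\pi/2}\,\rho's\xi$ has mean $e$ and second moment at most $2d\rho'^2$.

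For the remaining $4d$ bits, round each coordinate of $e$ to the nearest multiple of $\rho'/\sqrt d$. The rounding error has norm at most $\rho'/2$, and the integer multipliers have $\ell_1$ norm at most $3d/2$. Unary coding with a separator and a sign per coordinate uses at most $7d/2$ bits, which we pad to $4d$. Adding the rounded residual to $v^{(r)}$ gives $v^{(r+1)}$. This proves (b).

If $m<d$, averaging the sign estimates gives variance at most $2\rho^2d/m$. Otherwise, let $r=\lfloor(m-d)/(5d)\rfloor$. Add the average of the $d$ sign estimates of stage $r$ to $v^{(r)}$. The variance is at most $2\rho^24^{-r}$, and $m/d<5r+6\le6\cdot2^r$. This proves (a). $\square$

**Lemma 9** (Averaging within a window). *Let $d\ge n$ and $c=c(I)\ge P$. Suppose that from the start of $I$ to its end, each worker independently streams a fixed vector with radius $\rho$ on one channel. The rule in Step 3 estimates their average with mean squared error at most*

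$$289P^2(1+\ln n)\rho^2/c^2.$$

*Proof.* The discarded workers cause a bias of norm at most $\rho/c$.

Let $\beta_a$ be the $a$-th smallest $B_i(I)$. Taking the first $a$ workers in Eq. 1 gives

$$c\le\frac na\max\{1,\sqrt{a\beta_a},\sqrt a\,\beta_a\}.$$

A retained worker has $a>n/c$, and hence

$$\max\{\beta_a,\beta_a^2\}\ge c^2a/n^2.$$

This implies $\beta_a\ge c/n$, so $d\beta_a\ge P$. Its channel therefore delivers at least $\lfloor d\beta_a/P\rfloor\ge d\beta_a/(2P)$ bits.

By Lemma 8, its estimate has variance at most $288P^2\rho^2n^2/(c^2a)$. Sum over $a$, divide by $n^2$, and add the squared bias. $\square$

**Proof of Theorem 2.** If $K=0$, then $H<\Lambda+1$, and $\|\nabla f(x_0)\|^2\le2L\Delta$ proves the bound.

Suppose $K\ge1$. Then $t_K\le T$, so packets delivered before slot $T$ determine $x_0,\dots,x_K$. Put

$$V=\sum_{k=1}^K\|x_k-x_{k-1}\|^2.$$

Using Eq. 4, write $g_k-\nabla f(x_{k-1})=\sum_{h=0}^J\varepsilon_h(k)$, where $\varepsilon_h(k)$ is the error at level $h$.

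*Levels $h<J$.* If $a_h(k)=0$, then $a_{h+1}(k)=0$ and the error vanishes. Otherwise, $a=a_h(k)$ satisfies $a+2^h\le k<a+2^{h+1}$. Thus $a_{h+1}(k)=a_{h+1}(a+2^h)$. The stream begun at $t_a$ carries the required difference and is not replaced before $t_k$.

Its randomness is independent of both anchor points. The prefix lengths and the discarded set depend only on the trace. Conditioning on the anchor points and applying Lemmas 7 and 9 gives

$$\mathbb E\|\varepsilon_h(k)\|^2\le\frac{289P^2(1+\ln n)L^2}{\Lambda^24^h}\,\mathbb E\|x_{a_h(k)}-x_{a_{h+1}(k)}\|^2.$$

Both anchors lie in $(k-2^{h+2},k)$. By Cauchy–Schwarz, the squared distances on the right sum over $k\le K$ to at most $4^{h+2}V$. The choice of $\Lambda$ yields

$$\sum_{k\le K}\mathbb E\|\varepsilon_h(k)\|^2\le\frac{L^2}{2J^2}\mathbb EV.\tag{9}$$

*Level $J$.* By Lemma 7, a window $I$ between successive top-level anchors has $c(I)\ge\Lambda n$. Taking $A=\{i\}$ in Eq. 1 shows that $B_i(I)\ge\Lambda$ for every worker. Each top-level channel delivers at least $\lfloor\Lambda d/P\rfloor\ge5d(J+2)$ bits in this window. Hence the server knows $Y_p^i$ by $t_{(p+1)2^J}$, when it is first needed.

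By induction and Lemma 8(b), the radii in Step 2 are valid and

$$\|\nabla f_i(x_{p2^J})-\nabla f_i(x_0)-Y_p^i\|\le2^{-J-2}\rho_p.$$

The recursion for $\rho_p$, the triangle inequality in $\ell_2$ and Cauchy–Schwarz give $\sum_{p2^J\le K}\rho_p^2\le4L^22^JV$. Each $p$ is used for at most $2^J$ steps, so

$$\sum_{k\le K}\|\varepsilon_J(k)\|^2\le L^2V/4.\tag{10}$$

*Descent.* We have $\|\sum_h\varepsilon_h\|^2\le2\|\varepsilon_J\|^2+2J\sum_{h<J}\|\varepsilon_h\|^2$. Eqs. 9 and 10 therefore give

$$\sum_{k\le K}\mathbb E\|g_k-\nabla f(x_{k-1})\|^2\le\tfrac32L^2\mathbb EV.$$

All these expectations are finite by induction on $k$. When Lemma 1 is summed over $k$, the term $-\frac L2\mathbb EV$ absorbs the errors. Thus

$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{4L\Delta}K\le\frac{8(\Lambda+1)L\Delta}H.$$

Finally, $\Lambda=O(\log^{5/2}n)$, and workers evaluate gradients only at $x_0,\dots,x_K$. $\square$

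### B.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** A window of at most $\ell_{(a)}$ slots costs at most $n/a$: take the $a$ workers with the largest delays. A window of at most $\lfloor d/b_{(a)}\rfloor+1$ slots costs at most $n/\sqrt a$: take the $a$ workers with the smallest bandwidths. Partitioning into the type of window that attains $t_*$ gives $H\le T/t_*+n$.

Conversely, take a window of $u$ slots and a set $A$ of size $a$. If at least half of $A$ has delay at least $u/2$, then $t_*\ge au/(4n)$. Hence $n/a\ge u/(4t_*)$.

Otherwise, more than half of $A$ has $B_i\ge b_iu/(2d)$. At least $a/4$ of these workers also have

$$b_i\ge b_{(\lceil a/4\rceil)}\ge\frac{d\sqrt a}{2nt_*}.$$

Thus $nB_A/a^{3/2}\ge u/(16t_*)$. Every window therefore costs at least $u/(16t_*)$. Sum over a partition. $\square$

**Proof of Corollary 2.** Put

$$r_+=\frac{\sqrt n\,b_+}d\le1,\qquad r_-=\max\left\{\frac1w,\sqrt{\frac{nb_-}{dw}},\frac{\sqrt n\,b_-}d\right\}.$$

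The clock is monotone in the bandwidths, so Corollary 1 gives $H\le r_+T+n$ for both networks. Also, if every worker has $B_i(I)\ge\beta$, then Eq. 1 gives

$$c(I)\ge\max\{1,\sqrt{n\beta},\sqrt n\,\beta\}.\tag{11}$$

Suppose the links are in phase. A window with $k\ge1$ fast slots costs at least $\max\{1,r_+(k-1)\}\ge r_+k/2$. Hence $H\ge r_+(T-w)/4$.

Now suppose the halves are in opposite phase. Partition time into phases and take the slow half as $A$ in each. This gives $H\le2r_-(T+w)$. For the reverse bound, apply Eq. 11 to a window of $u$ slots.

- If $u=1$, its cost is $1\ge r_+$.
- If $2\le u\le4w$, take $\beta=b_-u/(2d)$. The cost is at least $r_-u/4$.
- If $u>4w$, each worker has at least $u/4$ fast slots among the first $u-1$. The cost is at least $r_+u/4$.

Therefore $H\ge T\min\{r_-,r_+\}/4$. Since $\min\{r_-,r_+\}=\sqrt n\,b_{\rm eff}/d$, the proof is complete. $\square$
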